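# When Does Adversarial Contextual Learning Need Negative Losses?

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Syrgkanis, Krishnamurthy and Schapire (2016) for transductive contextual linear optimization has regret $O(d^{1/4}\sqrt{T\log N})$, where $d$ is the number of contexts and $N$ the number of policies. It sends negative losses to its optimization oracle, even when all true losses are non-negative. We determine for which action sets this can be avoided. The answer depends on one parameter of the action set, which we call its *depth*. At finite depth, a non-negative oracle suffices for regret $d^{1/4+\epsilon}\sqrt T\,\mathrm{polylog}(NT)$. At infinite depth, every learner suffers $\Omega(\sqrt{dT})$, even when $\log N=d^{\epsilon}$ and $\exp(d^{\epsilon/2})$ calls are allowed. This is the regret of a learner that never calls the oracle, and it is linear when $d=T$. The finite depths form a hierarchy: at depth $h$ and with $d=T$, polynomially many calls give sublinear regret up to $\log N=T^{\Theta(1/h)}$ and no further. Paths in acyclic graphs have depth at most one, paths in general directed graphs attain every finite depth, and the cuts of a four-vertex graph can have infinite depth.

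## 1 Introduction

We study how much an online learner must ask of its offline solver. In contextual linear optimization, the learner repeatedly sees a context, picks a combinatorial action such as a path or a cut, and pays the total cost of its elements. It competes with a class of policies that is too large to list. It therefore accesses the class through an oracle that returns the best policy for a given data set.

Syrgkanis et al. (2016) showed that such an oracle gives sublinear regret against an adversary when the set of contexts is known in advance. Their algorithm adds fake samples with Laplace losses to the history. Because this noise is centered, its total effect grows like $\sqrt d$ instead of $d$. Their bound remains sublinear at $d=T$ only because of this cancellation.

Centered noise takes negative values, so they assume that the oracle accepts losses of both signs. This is a substantial assumption. Shortest simple paths and minimum cuts can be found in polynomial time for non-negative costs, and both problems are NP-hard for signed costs. We ask how far their result can be extended to an oracle that solves only the batch version of the actual learning problem, and we answer this for every action set.

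**Overview of results.** Section 2 defines the depth of an action set $\mathcal A\subseteq\{0,1\}^K$. On some coordinates, a negative loss can be simulated by adding a non-negative vector that charges all actions equally. Fixing those coordinates may make others available in the same way. The depth counts the rounds of this process, and it is infinite if the process gets stuck.

Section 3 contains the main lower bound. If the depth is at least $h$, then classes with $\log N$ about $d^{1/h}$ force regret $\Omega(\sqrt{dT})$. This holds for randomized, improper learners with full information, unlimited computation, and knowledge of how often each context will arrive. The same construction shows that a least-squares oracle does not suffice for noiseless transductive regression.

Section 4 proves a converse. At every finite depth, a new perturbed-leader algorithm comes arbitrarily close to the exponent $1/4$ of Syrgkanis et al. using only non-negative queries. Section 5 combines the two results.

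**Other related work.** For scalar predictions, random playout has regret $O(\sqrt{T\log N})$ when the multiset of contexts is known (Cesa-Bianchi & Shamir, 2011; Rakhlin et al., 2012). It optimizes signed linear objectives. The oracles used in smoothed online learning also accept such terms (Block et al., 2022; Haghtalab et al., 2022; Voitovych et al., 2026). Dudík et al. (2017) study perturbations that can be implemented by true outcomes up to an additive constant, which is the idea behind our balanced coordinates.

The oracle lower bounds of Hazan & Koren (2016), Haghtalab et al. (2022) and Attias et al. (2025) do not cover an arbitrary polynomial number of calls in the size of the domain. The closest work is that of Wu (2026), which does. For binary labels, a signed oracle and a known order of contexts, Wu proves that $\Omega(\sqrt{T\log N})$ mistakes are necessary in the realizable case when $\log N=T^\beta$. That bound matches random playout, so no larger one is possible in that model.

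Our lower bound shares its architecture with Wu's: visible policies that meet all large halfspaces, hidden policies placed on random subsets, a hypercontractive estimate, and a coupling with a reference run. The new ingredient is an inequality that holds only for non-negative queries (Lemma 7). It hides a full product of actions on each random subset, and so lets a constant fraction of all contexts be hard. To our knowledge, the classification by depth is new.

## 2 Online Learning with Non-Negative Oracles

Fix an action set $\mathcal A\subseteq\{0,1\}^K$, a set $X$ of $d$ contexts, and a class $\Pi\subseteq\mathcal A^X$ of at most $N$ policies. The learner knows $\mathcal A$, $X$, $N$ and the horizon $T$. In round $t$ it sees $x^t\in X$, picks any $a^t\in\mathcal A$, and then observes $\ell^t\in[0,1]^K$. Its regret is
$$\mathrm{Regret}=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\langle a^t-\pi(x^t),\ell^t\rangle .$$
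We treat $\mathcal A$ as fixed, and constants may depend on it. For $w\in\mathbb R^{X\times[K]}$ we write $\langle w,\pi\rangle=\sum_x\langle w_x,\pi(x)\rangle$.

**Definition 1 (Non-negative oracle).** Given any $w\in\mathbb R_{\ge0}^{X\times[K]}$, the oracle returns the full table of a policy in $\Pi$ that minimizes $\langle w,\pi\rangle$.

This is the learner's only access to $\Pi$. The lower bounds hold with lexicographic tie-breaking. The algorithm works with any deterministic tie-breaking.

**Definition 2 (Balanced coordinates and cells).** Let $B\subseteq\mathcal A$ be non-empty. Coordinate $j$ is *balanced on $B$* if there is $\mu\in\mathbb R^K_{\ge0}$ with $\mu_j>0$ such that $\langle\mu,\cdot\rangle$ is constant on $B$. Let $J(B)$ be the set of these coordinates. The *cells* of $B$ are its equivalence classes under agreement on $J(B)$.

Summing the witnesses gives a single such vector $\mu_B$ with support $J(B)$. Also, $J(B')\supseteq J(B)$ whenever $B'\subseteq B$.

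Call $B$ *trivial* if it has a coordinatewise least element. That element is optimal in $B$ for every non-negative loss. On a trivial set every balanced coordinate is constant, so the set is its own only cell.

**Definition 3 (Depth).** A *chain* of length $h$ is a sequence of non-trivial sets $\mathcal A=B_1\supseteq\dots\supseteq B_h$ in which each $B_{i+1}$ is a cell of $B_i$. The *depth* of $\mathcal A$ is the supremum of the lengths of chains, and is $0$ if $\mathcal A$ is trivial.

The depth is infinite exactly when some chain reaches a non-trivial set that is its own only cell. Otherwise each step makes a new coordinate constant, and the depth is at most $K$.

Call $B\subseteq\mathcal A$ *exposed* if it is the set of minimizers over $\mathcal A$ of some $g_B\in\mathbb R^K_{\ge0}$. The next lemma describes the signed queries that we can simulate.

**Lemma 1 (Restricted calls).**

1. If $B$ is exposed, so is every non-empty subset obtained by fixing some coordinates in $J(B)$. In particular, every set reached from $\mathcal A$ by repeatedly passing to a cell is exposed.
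2. Let $B_x$ be exposed for each $x\in X$, and let $w_x(j)\ge0$ whenever $j\notin J(B_x)$. One oracle call minimizes $\langle w,\pi\rangle$ over $\Pi\cap\prod_xB_x$, or shows that this set is empty.

*Proof.* Suppose $v\in\mathbb R^K$ is non-negative outside $J(B)$. For large $\lambda$, the vector $v+\lambda\mu_B$ is non-negative, and on $B$ its values differ from those of $v$ by a constant. Adding $\Lambda g_B$ preserves both properties and gives every action outside $B$ an arbitrarily large penalty. For part 2, do this at each context. For part 1, let $v$ be $1$ on the coordinates fixed to $0$, $-1$ on those fixed to $1$, and $0$ elsewhere. The set $\mathcal A$ itself is exposed by the zero vector. ∎

## 3 Lower Bounds from Long Chains

Running Hedge over $\mathcal A$ separately at each context gives regret $O(\sqrt{dT})$ with no oracle calls. Our main result shows that a long chain makes this optimal, even for small classes.

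**Theorem 2 (Lower Bound).** For every $\mathcal A$ there is $c>0$ with the following property. Let $h$ be an integer with $1\le h\le\mathrm{depth}(\mathcal A)$, let $Q\ge1$, and suppose that
$$T\ge d\ge c^{-h},\qquad c\log N\ \ge\ h\,d^{1/h}\log(2Qd).$$
Then for every learner that makes at most $Q$ oracle calls in expectation, there are a class of at most $N$ policies and an oblivious sequence of contexts and losses on which
$$\mathrm{Regret}\ \ge\ c^h\sqrt{dT}.$$
Every context arrives, and the learner may be told all multiplicities in advance.

The proof hides the best policy behind random sets of policies, which we call *masks*. A mask over $B_i$ is large enough to answer queries on a set of contexts. We remove a random subset $S$ of those contexts, of density about $d^{-1/h}$, and place a smaller instance over $B_{i+1}$ on $S$. On the remaining contexts we draw a new, slightly smaller mask.

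The new mask is drawn from a shifted distribution. On balanced coordinates, the shift exactly compensates for the actions placed on $S$. On all other coordinates it increases usage. A non-negative query must charge for this increase, and to first order the charge outweighs anything gained by choosing actions freely on $S$. The oracle therefore almost never returns one of the new policies before $S$ is revealed. We can repeat this step $\Omega(d^{1/h})$ times at each level of the chain. Appendix A gives the full proof.

**Example 1 (Partial concepts).** Cost-sensitive binary classification has actions $(0,1)$ and $(1,0)$, and depth one. A partial concept (Alon et al., 2021) may also be undefined, which counts as an error under both labels. This adds the action $(1,1)$. No coordinate is then balanced, so the depth is infinite. Thus one action that no learner would want to play makes the oracle useless in the worst case. ∎

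**Example 2 (Minimum cuts).** Dominated actions are not needed. The complete graph on four vertices has four cuts with three edges and three cuts with four edges, and none contains another. Each edge lies in half of the cuts of the first kind and in two thirds of the second. If $\mu\ge0$ gives all cuts the same weight, then $\frac12\|\mu\|_1=\frac23\|\mu\|_1$, so $\mu=0$. The depth is infinite. ∎

The masks also work for actions in $[0,1]^K$. This gives a consequence for regression, proved in Appendix A.5.

**Corollary 3 (Least Squares).** There is $c>0$ such that the following holds for all integers $h,Q\ge1$ with $T\ge c^{-h}$ and $c\log N\ge hT^{1/h}\log(2QT)$. Suppose a learner makes at most $Q$ calls in expectation to a least-squares oracle that takes non-negative weights and labels in $[0,1]$. Then there are a class of at most $N$ functions $[T]\to\{0,\frac12,1\}$, a target in the class, and an ordering of $[T]$ on which the learner's expected total squared error is at least $c^hT$, although every label equals the target's value.

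## 4 Learning at Finite Depth

Now let $\mathcal A$ have finite depth $h\ge1$. Lemma 1 permits centered noise on the balanced coordinates of a cell, but only once that cell has been fixed. Fixing cells at all contexts together, one depth at a time, would pay for the $d$ contexts once per depth. We instead give the contexts staggered random starting times, so that most of the work at different depths overlaps.

**Features and classes.** For $a\in\mathcal A$, let $B_1(a)=\mathcal A$, and let $B_{i+1}(a)$ be the cell of $B_i(a)$ that contains $a$. The set $B_{h+1}(a)$ is trivial, and we write $\underline a$ for its least element. Let $\phi_i(a)$ be $a$ with the coordinates outside $J(B_i(a))$ set to zero. By induction, $B_{i+1}(a)$ is the set of actions that agree with $a$ on $\phi_1,\dots,\phi_i$.

Fix an integer $H\ge1$, and put $b=d^{1/H}$ and $s=H+h-1$. Give each context an independent level $l(x)\in\{0,\dots,H-1\}$ with $\Pr[l(x)\le l]=b^{l+1}/d$. For each stage $k\in[s]$, define the binary vector
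$$\Phi_k(\pi)=\big(\phi_{k-l(x)}(\pi(x))\big)_{x:\ 1\le k-l(x)\le h}.$$
A *$k$-class* is a maximal set of policies that agree on $\Phi_1,\dots,\Phi_k$. The only $0$-class is $\Pi$. Each $(k-1)$-class has the form $\Pi\cap\prod_xB_x$ with every $B_x$ exposed, and on this class $\Phi_k$ reads only coordinates in the sets $J(B_x)$.

**The perturbation.** The *representative* of a class is the policy returned by the restricted call of Lemma 1 with $w=0$, made according to a fixed rule. Let $\bar\pi$ represent the $(k-1)$-class of $\pi$. As in a chaining argument, we perturb only the difference between the two:
$$\Psi_k(\pi)=\Phi_k(\pi)\oplus\Phi_k(\bar\pi),\qquad G_k(\pi)=\sigma_k\langle z_k,\Psi_k(\pi)\rangle .$$
Here $\oplus$ is exclusive or, and the entries of $z_k$ are independent with density $\frac12e^{-|u|}$. The vectors $\Psi_1,\dots,\Psi_k$ determine the $k$-class, and conversely. The parameters are
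$$n=\ln(3N^2hHT),\quad W=6n\sqrt{hKb},\quad \rho=12snW,$$
$$\sigma=K\sqrt{\frac{3nT}{2W\rho^{s-1}}},\quad \sigma_k=\sigma\rho^{s-k},\quad \Delta_k=\frac{\sigma_k}{3sn}.$$
In round $t$, let
$$F_k(\pi)=\sum_{\tau<t}\langle\pi(x^\tau),\ell^\tau\rangle+\sum_{k'\le k}G_{k'}(\pi),$$
and let $F_k(U)$ denote its minimum over a set $U$.

> **Algorithm 1: Staggered Follow the Perturbed Leader.** In each round $t$:
>
> 1. Draw fresh levels and noise, and set $\mathcal U_0=\{\Pi\}$.
> 2. For $k=1,\dots,s$ and each $U\in\mathcal U_{k-1}$, add to $\mathcal U_k$ every $k$-class $U'\subseteq U$ with $F_k(U')\le F_k(U)+\Delta_k$.
> 3. Let $\pi^t$ minimize $F_s$ over the classes in $\mathcal U_s$, and play $\underline{\pi^t(x^t)}$.

**Theorem 4 (Upper Bound).** Let $\mathcal A$ have finite depth $h\ge1$. For every $H\ge1$, Algorithm 1 can be implemented with $O(sKd)$ non-negative oracle calls per round in expectation. Against any adaptive adversary,
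$$\mathrm{Regret}\ \le\ 4K\big(9n\sqrt{sK}\big)^{s}\ d^{\frac14+\frac{h-1}{4H}}\sqrt T .$$

The proof has two ingredients. First, the random levels make every $\Psi_k(\pi)$ sparse, so later stages cannot overturn a lead of $\Delta_k$. Second, an isolation lemma bounds the number of near-leaders in terms of $\log N$ instead of the dimension. That lemma controls both the stability and the size of the search. Details are in Appendix B.

**Example 3 (Experts, matroids and acyclic graphs).** If all actions have the same cardinality, the all-ones vector balances every coordinate. For source-sink paths in an acyclic graph, take a topological numbering and weight each edge by the difference of the numbers of its endpoints. In both cases the depth is at most one, and a non-negative oracle simulates a signed one directly. ∎

**Example 4 (Routing with cycles).** The simple source-sink paths of any directed graph have finite depth. Given two or more such paths, consider the last vertex of their longest common prefix. Each path uses exactly one edge out of that vertex, so these edges are balanced, and they separate some of the paths.

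Every finite depth occurs. Let $G_1$ consist of two parallel edges. Given $G_h$ with source $u$ and sink $v$, form $G_{h+1}$ by adding a new source $u'$, a new sink $v'$, and the edges $u'u,\ u'v,\ uv',\ vv',\ vu$. Its simple paths are $u'uv'$, $u'vv'$, $u'vuv'$, and $u'Pv'$ for each path $P$ of $G_h$. As incidence vectors,
$$u'Pv'+u'vuv'-u'uv'-u'vv'=P+vu .$$
Hence neither $vu$ nor any edge of $G_h$ is balanced, while the four edges at $u'$ and $v'$ are. The cells are three singletons and a copy of the paths of $G_h$. So $G_h$ has $5h-3$ edges and depth exactly $h$.

By Theorem 2, no learner making polynomially many calls can guarantee regret $f(K)\,d^{\alpha}\log^\gamma(NT)\sqrt T$ on all graphs with fixed $\alpha<1/2$ and fixed $\gamma$. In particular, the power of the logarithm in Theorem 4 must grow linearly with the depth. ∎

## 5 A Classification of Action Sets

**Corollary 5 (Dichotomy).** Let $\mathcal A$ be non-trivial and let $\epsilon>0$.

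1. If $\mathcal A$ has finite depth, then $O_\epsilon(d)$ expected calls per round give regret $d^{1/4+\epsilon}\sqrt T\log^{O_\epsilon(1)}(NT)$.
2. If $\mathcal A$ has infinite depth, $T\ge d$ and $\log N\ge d^\epsilon$, then the optimal regret with $\exp(d^{\epsilon/2})$ calls is $\Theta_\epsilon(\sqrt{dT})$ for large $d$. With $\mathrm{poly}(d)$ calls, classes with $\log N=O(\log^3d)$ already force regret $d^{1/2-o(1)}\sqrt T$.

*Proof.* For part 1, take $H=\lceil h/\epsilon\rceil$ in Theorem 4. For part 2, apply Theorem 2 with a fixed $h>2/\epsilon$, and then with $h=\lceil\ln d/\ln\ln d\rceil$. ∎

When each context arrives once, the depth determines how large a class can be learned.

**Corollary 6 (Hierarchy).** Let $\mathcal A$ have finite depth $h\ge1$, and let $d=T$ and $\log N=T^\beta$. With polynomially many calls, regret $T^{1-\Omega(1)}$ is achievable if $\beta\le1/(24h)$, and regret $\Omega(T)$ is unavoidable if $\beta>1/h$.

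*Proof.* With $H=2h$, the exponent of $T$ in Theorem 4 is $\frac34+\frac{h-1}{8h}+\beta(3h-1)$. This is less than $1$ when $\beta\le1/(24h)$. The second claim follows from Theorem 2. ∎

## 6 Discussion

The signed oracle of Syrgkanis et al. can be replaced by a non-negative one, at an arbitrarily small cost in the exponent of $d$, exactly when the action set has finite depth. Our lower bounds are proved under full information, so they also apply to semi-bandit feedback.

Three questions remain. Corollary 6 locates the critical exponent only within a factor of $24$. Our algorithm uses binary actions in order to expose cells, so it does not cover all real loss matrices. Finally, our adversary reveals the multiplicities of the contexts but hides their order, and we do not classify action sets when the order is known.

---

# Supplementary Material

## A Omitted Proofs from Section 3

In Sections A.1 and A.2, $\mathcal A$ may be any finite subset of $[0,1]^K$, with cells defined as before. Fix $B\subseteq\mathcal A$ with $r=|B|$, a cell $C$ of $B$, and an element $a_C\in C$.

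### A.1 An Inequality for One Context

We use the following form of Farkas' lemma (Tucker, 1956). For a subspace $E\subseteq\mathbb R^K$ and a coordinate $j$, either $E$ or $E^\perp$ contains a non-negative vector whose $j$th entry is positive.

Apply this to the span of the differences of elements of $B$, and sum the resulting vectors over $j\notin J(B)$. After scaling, we obtain $\nu:B\to\mathbb R$ such that
$$\sum_a\nu(a)=0,\qquad \sum_a\nu(a)\,a_j\ge\mathbf 1[j\notin J(B)]\quad\text{for all }j. \tag{1}$$
Let $L=\|\nu\|_1+2$. Fix one constant $\kappa$ with $\kappa\ge256r^4L$ for all choices of $B\subseteq\mathcal A$. For a distribution $p$ on $B$ and $0<\delta\le1/(2\kappa)$, define
$$p'=\frac{p+\delta\nu-\delta\mathbf 1_{a_C}}{1-\delta},\qquad \alpha=1-\kappa\delta. \tag{2}$$
The entries of $p'$ sum to one, and $\|p'-p\|_\infty\le2\delta L$.

**Lemma 7 (One-sided hypercontractivity).** Suppose $p(a)\ge1/(2r)$ for all $a\in B$. Let $w\in\mathbb R^K_{\ge0}$ and $f(a)=e^{-\langle w,a\rangle}/\mathbb E_pe^{-\langle w,\cdot\rangle}$. Then
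$$(1-\delta)\,\mathbb E_{p'}f^\alpha+\delta\max_{a\in C}f(a)^\alpha\le1 .$$

*Proof.* Let $g=f^\alpha$, let $a^*$ maximize $g$ on $C$, and put $\tilde\nu=\nu+\mathbf 1_{a^*}-\mathbf 1_{a_C}$. The left side equals
$$\mathbb E_pg+\delta\sum_a\tilde\nu(a)g(a).$$
Let $\Delta=\max_a|f(a)-1|$, and note that $0<f\le2r$ and $\mathbb E_pf=1$.

Since $\alpha\ge1/2$, the second derivative of $u^\alpha$ on $(0,2r]$ is at most $-\kappa\delta/(8r^2)$. Therefore $g\le1+\alpha(f-1)-\kappa\delta(f-1)^2/(16r^2)$, which gives
$$\mathbb E_pg\le1-\frac{\kappa\delta\Delta^2}{32r^3}\le1-8rL\delta\Delta^2 .$$

It remains to show that $\sum_a\tilde\nu(a)g(a)\le8rL\Delta^2$. If $\Delta\ge1/2$, this follows from $\|\tilde\nu\|_1\le L$ and $g\le2r$.

Suppose $\Delta<1/2$. Then $|g-1|\le\Delta$, so $|g-1-\ln g|\le\Delta^2$. The actions $a^*$ and $a_C$ agree on $J(B)$ and differ by at most one elsewhere. Hence (1) gives $\sum_a\tilde\nu(a)a\ge0$ coordinatewise. Since $\tilde\nu$ sums to zero and $w\ge0$,
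$$\sum_a\tilde\nu(a)g(a)\le\sum_a\tilde\nu(a)\ln g(a)+L\Delta^2=-\alpha\Big\langle w,\sum_a\tilde\nu(a)a\Big\rangle+L\Delta^2\le L\Delta^2 .\qquad ∎$$

### A.2 Masks

Let $Y\subseteq X$, let $p$ be a distribution on $B$ with all entries at least $1/(2r)$, and let $z>0$. Put
$$\Gamma=2000K|\mathcal A|^2d^4,\qquad \varepsilon=\frac{e^{-z}}{512rd^2}.$$
A *mask with parameters $(Y,p,z)$* is a list of $\lfloor\Gamma e^z\rfloor$ independent draws from the product measure $p^Y$, conditioned on meeting every closed halfspace of $p^Y$-measure at least $\varepsilon$.

The conditioning event has probability at least $1/2$. Indeed, halfspaces in $\mathbb R^{Y\times[K]}$ have VC dimension at most $Kd+1$. By the Sauer–Shelah lemma they cut out at most $(r^d+1)^{Kd+1}\le e^{2Krd^2}$ subsets of $B^Y$. Each subset of measure at least $\varepsilon$ is missed with probability at most $e^{-3Krd^2}$.

For $w\in\mathbb R^{Y\times[K]}$ and $\theta\ge0$, write
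$$f_x(a)=\frac{e^{-\theta\langle w_x,a\rangle}}{\mathbb E_pe^{-\theta\langle w_x,\cdot\rangle}},\qquad Z_\theta(\pi)=\sum_{x\in Y}\ln f_x(\pi(x)).$$
Thus $Z_\theta(\pi)$ equals $-\theta\langle w,\pi\rangle$ plus a constant.

**Lemma 8.** Let $R$ be any realization of a mask with parameters $(Y,p,z)$. For every $w$, either $R$ contains a minimizer of $\langle w,\cdot\rangle$ over $B^Y$, or there is $\theta>0$ with $\max_{\pi\in R}Z_\theta(\pi)\ge z$.

*Proof.* Write $P=p^Y$. If the minimizers have $P$-measure at least $\varepsilon$, then $R$ contains one. Assume that they do not, and let $P_\theta=e^{Z_\theta}P$, which is a product probability measure.

We have $Z_0=0$. As $\theta\to\infty$, the measure $P_\theta$ concentrates on the minimizers, where $Z_\theta$ tends to a limit greater than $\ln(1/\varepsilon)>z+1$. Let $\psi$ be $0$ below $z$, $1$ above $z+1$, and linear in between. By continuity, some $\theta>0$ has $\mathbb E_{P_\theta}\psi(Z_\theta)=1/2$. For this $\theta$, both $P_\theta[Z_\theta\le z+1]$ and $P_\theta[Z_\theta\ge z]$ are at least $1/2$.

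Draw $\pi$ and $\pi'$ independently from $P_\theta$. Each value $f_x(\pi(x))$ is at most $2r$, and is below $1/(16d)$ with probability at most $1/(16d)$. So with probability at least $1/4-1/8$, all of the following hold:

- $Z_\theta(\pi)\le z+1$;
- $Z_\theta(\pi')\ge z$;
- every $f_x(\pi(x))$ and every $f_x(\pi'(x))$ lies in $[1/(16d),2r]$.

On this event, change $\pi$ into $\pi'$ one context at a time, in a fixed order. Each change moves $Z_\theta$ by at most $\ln(32rd)$. The first hybrid with $Z_\theta\ge z$ therefore has $Z_\theta\in I=[z,z+\ln(32rd)]$.

There are at most $2d$ hybrids, and each has unconditional law $P_\theta$. Hence $P_\theta[Z_\theta\in I]\ge1/(16d)$, and
$$P[Z_\theta\ge z]\ge\frac{e^{-z}}{32rd}\cdot\frac1{16d}=\varepsilon .$$
The set $\{Z_\theta\ge z\}$ is cut out by a halfspace, so $R$ meets it. ∎

**Lemma 9 (Splitting a mask).** Fix a realization $R$ of a mask with parameters $(Y,p,z)$, and fix $w\ge0$. Suppose that $p'$ in (2) also has all entries at least $1/(2r)$. Let $S$ contain each element of $Y$ independently with probability $\delta$, and let $R'$ be a fresh mask with parameters $(Y\setminus S,p',z')$. Then
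$$\Pr\Big[\min_{\pi\in R'\times C^S}\langle w,\pi\rangle<\min_{\pi\in R}\langle w,\pi\rangle\Big]\le2\Gamma e^{z'-\alpha z}.$$

*Proof.* In the first case of Lemma 8 the probability is zero. Otherwise take $\theta$ from that lemma. Every $\pi$ that beats $R$ has $Z_\theta(\pi)\ge z$.

Let $\pi_0$ be one unconditioned draw from $(p')^{Y\setminus S}$. By independence across contexts and Lemma 7,
$$\mathbb E_{S,\pi_0}\max_{\pi\in\{\pi_0\}\times C^S}e^{\alpha Z_\theta(\pi)}=\prod_{x\in Y}\Big((1-\delta)\mathbb E_{p'}f_x^\alpha+\delta\max_Cf_x^\alpha\Big)\le1 .$$
By Markov's inequality, $\{\pi_0\}\times C^S$ beats $R$ with probability at most $e^{-\alpha z}$. Take a union bound over the draws in $R'$. For each $S$, the conditioning in the definition of $R'$ costs at most a factor of two. ∎

### A.3 The Hard Instance

Fix a chain $B_1\supseteq\dots\supseteq B_h$ in $\mathcal A\subseteq\{0,1\}^K$.

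**Two competing actions.** Let $a^1$ have the fewest ones in $B_h$. Since $B_h$ is non-trivial, some coordinate $j$ equals $1$ in $a^1$ and $0$ in another element of $B_h$. Let $a^0$ have the fewest ones among the elements of $B_h$ whose $j$th coordinate is $0$.

Both $a^0$ and $a^1$ minimize the positive vector $\mathbf 1+(\|a^0\|_1-\|a^1\|_1)e_j$ over $B_h$. The set $B_h$ is exposed by Lemma 1, so we may add a large multiple of $g_{B_h}$ and rescale. This gives $\ell^0\in(0,1/2]^K$ for which both actions are optimal in all of $\mathcal A$. Let $\eta=\ell^0_j$.

**Parameters.** Set
$$D=d^{1/h},\quad \delta=2/D,\quad q=\lfloor D/(4\kappa)\rfloor,\quad m=\lfloor D/2\rfloor,\quad \tau=\lfloor T/d\rfloor,$$
$$\lambda=4\ln(2048\,\Gamma Qd),\qquad z_k=(q+1-k)\lambda\quad(0\le k\le q).$$
For small enough $c$ we have $D\ge8\kappa$. Then $q\ge2$ and $\kappa\delta q\le1/2$.

For $i<h$, let $p_{i,0}$ be uniform on $B_i$. Obtain $p_{i,k}$ from $p_{i,k-1}$ by (2), with $B=B_i$ and $C=B_{i+1}$. Over $q$ steps each entry moves by at most $2\delta Lq\le L/\kappa\le1/(2|B_i|)$. Thus every $p_{i,k}$ is a distribution with entries at least $1/(2|B_i|)$.

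Moreover, $z_k-\alpha z_{k-1}\le-\lambda+\kappa\delta(q+1)\lambda\le-\lambda/4$. For consecutive masks, the bound of Lemma 9 is therefore at most
$$2\Gamma e^{-\lambda/4}=\frac1{1024\,Qd}. \tag{3}$$

**The process.** We maintain a set $V\subseteq\mathcal A^X$ that is a product of factors over a partition of $X$. The *initial factor of level $i$ on $Y$* is defined as follows.

- For $i<h$, it is a fresh mask with parameters $(Y,p_{i,0},z_0)$.
- For $i=h$, call the first $\min(m,|Y|)$ contexts of $Y$ *live*. The factor is $\{a^0,a^1\}$ at each live context and $\{a^0\}$ at the others.

In both cases the factor is contained in $B_i^Y$. We start with the initial factor of level $1$ on $X$ and run $\mathrm{Visit}(1,X)$.

> **Visit$(i,Y)$ for $i<h$.** Set $Y_0=Y$. For $k=1,\dots,q$:
>
> 1. *Split.* Put each context of $Y_{k-1}$ into $S$ independently with probability $\delta$, and let $Y_k=Y_{k-1}\setminus S$. Replace the mask on $Y_{k-1}$ by the product of a fresh mask with parameters $(Y_k,p_{i,k},z_k)$ and the initial factor of level $i+1$ on $S$.
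> 2. Run $\mathrm{Visit}(i+1,S)$.
>
> Finally, shrink the mask on $Y_q$ to its first element.
>
> **Visit$(h,Y)$.** For each live $x\in Y$, run one *phase*:
>
> 1. Draw a fair bit $y$.
> 2. Present $x$ for $\tau$ rounds with losses $\ell^0+\eta\xi e_j$. The signs $\xi\in\{\pm1\}$ are independent given $y$, with mean $(1-2y)/(4\sqrt\tau)$.
> 3. Shrink the factor at $x$ to $\{a^y\}$.

Repeating a context to turn one unknown bit into $\sqrt\tau$ regret is a standard device (see Ben-David et al., 2009).

After the process ends, each context that had no phase is presented $\tau$ times with zero loss. The remaining $T-d\tau$ rounds present one fixed context with zero loss. The multiplicities are thus deterministic.

Let $\Pi$ be the union of all values taken by $V$. The last value is a single policy $\pi^\star$, which plays $a^y$ in every phase. Nothing in the instance depends on the learner's actions.

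### A.4 Proof of Theorem 2

**Size of the class.** There are at most $2q^{h-1}\le d$ splits, and all other steps only shrink $V$. At any time $V$ has at most $h-1$ mask factors and at most $m$ two-point factors, and its other factors are singletons. Hence
$$\ln|\Pi|\le\ln(d+1)+m+(h-1)(\ln\Gamma+z_0)=O\big(hD\log(2Qd)\big).$$
This is at most $\ln N$ when $c$ is small enough.

**Number of phases.** There are at most $M=mq^{h-1}$ phases. Consider any one call at level $h$. Each context belongs to its set independently, with probability at least
$$\big(\delta(1-\delta)^q\big)^{h-1}\ge(\delta/2)^{h-1}=D/d .$$
By Chebyshev's inequality, the set has at least $m$ elements with probability at least $1-4/D\ge1/2$. So the expected number of phases is at least $M/2$.

**A reference run.** We may assume that the learner makes its calls for a round after seeing the context and before acting. In the *reference run*, the learner plays while the process unfolds, and each call is answered from the union of the values that $V$ has taken so far. If the learner attempts more than $32Q$ calls, or is undefined on the transcript, it plays a fixed action from then on. The reference run uses the same instance and the same learner's coins as the real run.

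Call a round of a phase *wrong* if $a^t_j\ne y$. In the reference run, the bit $y$ is independent of everything before its phase, and of the oracle used during that phase. The learner's only information about $y$ is therefore the signs observed in the phase.

For signs with means $\pm\gamma$, where $\gamma=1/(4\sqrt\tau)$, the KL divergence over at most $\tau$ rounds is at most $4\gamma^2\tau=1/4$. By Pinsker's inequality, the total variation distance is below $1/2$. Each round is thus wrong with probability at least $1/4$, and the reference run has at least $M\tau/8$ wrong rounds in expectation.

**Coupling the two runs.** Lexicographic tie-breaking is equivalent to adding to a query $w$ a sufficiently small positive vector that depends only on $w$, $X$ and $\mathcal A$. So we may assume that each query is non-negative and gives distinct values to all elements of $\mathcal A^X$.

Suppose a reference query $w$ receives an answer different from the one that $\Pi$ would give. Then some later step strictly decreases $\min_{\pi\in V}\langle w,\pi\rangle$. That step must be a split. A split changes only one factor of $V$, and its randomness is independent of all earlier reference queries and of the mask it replaces.

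By Lemma 9 and (3), a given later split decreases the minimum for a given query with probability at most $1/(1024Qd)$. A union bound over $32Q$ queries and $d$ splits gives probability at most $1/32$. By Markov's inequality, the real run makes more than $32Q$ calls with probability at most $1/32$.

Outside these two events, the runs agree throughout all phases. Each run has at most $M\tau$ wrong rounds. The real run therefore has at least $M\tau/8-M\tau/16=M\tau/16$ wrong rounds in expectation.

**Regret.** Condition on all splits, masks and bits, which together determine $\Pi$. In the real run, the current sign is then independent of the current action. The conditional expected regret to $\pi^\star$ in a phase round is
$$\langle a^t-a^y,\ell^0\rangle+\eta\gamma(1-2y)(a^t_j-y)\ \ge\ \eta\gamma\,\mathbf 1[a^t_j\ne y].$$
All other rounds contribute zero. Since $M\ge d/(8\kappa)^h$ and $\tau\ge T/(2d)$, the regret averaged over instances is at least
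$$\frac{\eta M\sqrt\tau}{64}\ \ge\ \frac{\eta}{100}(8\kappa)^{-h}\sqrt{dT}.$$
Some fixed instance attains this average. There are finitely many possible sets $B_h$, so $\eta$ is bounded below in terms of $\mathcal A$ alone. The theorem follows for small enough $c$. ∎

### A.5 Proof of Corollary 3

Represent a prediction $u\in\{0,\frac12,1\}$ by the action $(u^2,(1-u)^2)$. For $y\in[0,1]$,
$$(u-y)^2=(1-y)u^2+y(1-u)^2-y(1-y).$$
So every least-squares call is a non-negative query. Since $(0,1)+(1,0)-2(\frac14,\frac14)$ is strictly positive, no coordinate is balanced, and the action set is its own only cell.

Run the process of Section A.3 with $d=T$, with every $B_i$ equal to this action set, and with $a^0,a^1$ representing the predictions $0$ and $1$. Each phase is now one round, whose label is the bit $y$. Label all remaining contexts by $\pi^\star$, so that the target has zero loss throughout.

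Clipping predictions to $[0,1]$ only helps the learner. In the reference run, each phase then costs at most $1$, and at least $1/4$ in expectation. The bounds on class size, number of phases and coupling in Section A.4 are unchanged. The expected total loss is therefore at least $M/8-M/16\ge(8\kappa)^{-h}T/16$. ∎

## B Omitted Proofs from Section 4

### B.1 Counting Near-Leaders

The following is a variant of the isolation lemma of Mulmuley et al. (1987). Its proof combines a shifting argument, as in Ta-Shma (2015), with a recursive teaching order (see Doliwa et al., 2014).

**Lemma 10.** Let $V$ be a non-empty set of at most $N$ binary vectors, and let $F:V\to\mathbb R$. Let $z$ have independent centered Laplace entries with scales at least $\sigma$. For $\Delta>0$, the expected number of $v\in V$ whose score $F(v)+\langle z,v\rangle$ is within $\Delta$ of the minimum is at most $\exp(3\Delta\log_2N/\sigma)$. The probability that there are two or more is at most $6\Delta\log_2N/\sigma$.

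*Proof.* Repeatedly pick a non-constant coordinate and keep the vectors with its minority value. After at most $\log_2N$ steps one vector remains. Remove it from $V$ and start again. This orders $V$ so that each $v$ has a set $I_v$ of at most $\log_2N$ coordinates that distinguishes it from every later vector.

Let $u_v$ have entries $1-2v_i$ on $I_v$ and zero elsewhere. Then $\langle u_v,v'-v\rangle$ is non-negative for all $v'$, and is at least $1$ for later $v'$.

Let $A_v$ be the set of $z$ for which $v$ is within $\Delta$ of the minimum, and let $A'_v=A_v+3\Delta u_v$. On $A'_v$, the vector $v$ is still within $\Delta$ of the minimum, while every later vector scores at least $2\Delta$ more than $v$. The sets $A'_v$ are therefore disjoint.

The shift changes the density by a factor of at most $\exp(3\Delta\log_2N/\sigma)$. Summing $\Pr[A_v]$ over $v$ proves the first claim. The second follows because the count is at least one and $\min(1,e^u-1)\le2u$ for $u\ge0$. ∎

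### B.2 Bounding the Perturbation

**Lemma 11.** With probability at least $1-1/T$ over the levels and the noise, $|G_k(\pi)|\le\sigma_kW$ for all $k\in[s]$ and all $\pi\in\Pi$.

*Proof.* Fix $\pi,\pi'\in\Pi$, an index $i\in[h]$ and a level $l$. Let $E=\{x:\phi_i(\pi(x))\ne\phi_i(\pi'(x))\}$. Consider the event that $E$ contains no context of level below $l$, but more than $3bn$ contexts of level $l$.

For $l\ge1$, condition on the set of contexts of level at most $l$. Each of them has level below $l$ independently with probability $1/b$. The event therefore has probability at most $(1-1/b)^{3bn}\le e^{-n}$.

For $l=0$, the number of contexts of level $0$ is binomial with mean $b$. Its exponential moment is at most $e^{2b}$, so the event has probability at most $e^{2b-3bn}\le e^{-n}$.

Suppose that none of these at most $N^2hH$ events occurs. If $\pi$ and $\pi'$ share a $(k-1)$-class, then for each $i$ the set $E$ has no context of level below $k-i$. It follows that every $\Psi_k(\pi)$ has at most $m_0=3hKbn$ ones.

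A standard Laplace variable $\zeta$ satisfies $\mathbb Ee^{u\zeta}\le e^{2u^2}$ for $|u|\le1/2$. Taking $u=\frac12\sqrt{n/m_0}$ gives
$$\Pr\big[|\langle z_k,\Psi_k(\pi)\rangle|>3\sqrt{m_0n}\,\big]\le2e^{-n},$$
and $3\sqrt{m_0n}\le W$. Since $s\le hH$, the total failure probability is at most $(N^2hH+2Ns)e^{-n}\le1/T$. ∎

### B.3 Proof of Theorem 4

**Oracle calls.** Consider a $(k-1)$-class $U=\Pi\cap\prod_xB_x$. On $U$, the terms $G_1,\dots,G_{k-1}$ are constant, and $G_k$ is affine in the coordinates of the sets $J(B_x)$. The past losses are non-negative. By Lemma 1, one call minimizes $F_k$ over $U$, also subject to any partial assignment of $\Phi_k$.

We list the qualifying $k$-classes by branching on the bits of $\Phi_k$, in the manner of Lawler (1972). A partial assignment is extended only if its best policy has value at most $F_k(U)+\Delta_k$. Every extended assignment leads to a listed class. The cost is at most $2Kd$ calls per listed class, plus two calls for the representative and for $F_k(U)$.

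Given the levels, $\mathcal U_{k-1}$ is independent of $z_k$. Apply Lemma 10 to the values of $\Psi_k$ on $U$, with offsets given by the minima of $F_{k-1}$ over the corresponding classes. Since $\log_2N\le n$, each $U$ contributes at most $e^{3\Delta_kn/\sigma_k}=e^{1/s}$ classes in expectation. Hence $\mathbb E|\mathcal U_k|\le e$ for all $k$, and a round uses $O(sKd)$ calls in expectation.

**The search finds the leader.** Assume the event of Lemma 11. For every $\pi$ and $k$,
$$|F_s(\pi)-F_k(\pi)|\le\frac{2\sigma_kW}{\rho}=\frac{\Delta_k}2 .$$
So a minimizer of $F_s$ is within $\Delta_k$ of the minimum of $F_k$, and its class is kept at every stage. Thus $\pi^t$ minimizes the past loss plus $G=\sum_kG_k$ over all of $\Pi$.

**Regret.** The algorithm uses fresh randomness in each round, and the law of its action depends only on the observed contexts and losses. It therefore suffices to bound the regret on each fixed sequence, with the same levels and noise used in all rounds (Hutter & Poland, 2005, Lemma 12). The failure of Lemma 11 contributes at most $KT/T=K$.

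On the event of Lemma 11, the be-the-leader inequality (Kalai & Vempala, 2005) gives, for every $\pi\in\Pi$,
$$\sum_{t=1}^T\langle\pi^{t+1}(x^t)-\pi(x^t),\ell^t\rangle\le\max_\Pi G-\min_\Pi G\le4\sigma\rho^{s-1}W .$$

If $\pi^t$ and $\pi^{t+1}$ share an $s$-class, then their actions at $x^t$ lie in the same set $B_{h+1}(\cdot)$. The action played is the least element of that set, so it loses no more than $\pi^{t+1}(x^t)$.

Otherwise the action played loses at most $K$ more. In this case two distinct $s$-classes are within $K$ of the minimum of $F_s$ in round $t$, because one round adds between $0$ and $K$ to each policy's loss. Apply Lemma 10 to the concatenated vectors $(\Psi_1,\dots,\Psi_s)$, conditionally on the levels. It shows that this happens with probability at most $6Kn/\sigma$.

Combining these bounds, and using the choice of $\sigma$ and $24nW\le2\rho$,
$$\mathrm{Regret}\le K+4\sigma\rho^{s-1}W+\frac{6K^2nT}{\sigma}=K+2K\sqrt{24nW\rho^{s-1}T}\le4K\rho^{s/2}\sqrt T .$$
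Finally, $h\le K$ gives $\rho=72sn^2\sqrt{hKb}\le81sKn^2d^{1/(2H)}$. Substituting this and $s=H+h-1$ yields the stated bound. ∎
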